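# HOVeR: The Tractability Threshold and Minimax Regret of Safe Policy Evaluation in General MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data collection for evaluating a target policy when the behavior policies may fall short of a baseline's constraint value by at most $\rho$ per episode, cumulatively. The state space is arbitrary and the transitions are unknown. The learner has a function class containing the target's action-value function, and competes with the best safe member of an arbitrary class $\Pi$ of behavior policies.

We show that tractability is decided by one number, the *fallback gap* $G$: the most by which the baseline's constraint value can be improved from any state. With a number of episodes polynomial in the horizon $L$ and the logarithms of the class sizes, the mean squared error can be brought within a factor $1+G/\rho$ of the safe oracle's. Every smaller factor requires exponentially many episodes in the worst case. When $G=0$ and the candidates overlap the target, the minimax regret after $K$ episodes is, for large classes, of order
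$$\min\Big\{\frac{(L\log|\Pi|)^{1/3}}{(\rho K)^{4/3}},\ \frac{(L\log|\Pi|)^{1/2}}{\rho^{2}K^{3/2}}\Big\}.$$
One algorithm, HOVeR, attains both results. It is unbiased and, with high probability, safe throughout the run. Its error does not depend on the number of states or actions.

## 1 Introduction

A new policy is usually tried on a limited scale before it replaces the one in service. The trial should estimate its value accurately and do little damage while it runs. Running the new policy itself is often a poor choice, because a well-chosen behavior policy can have much lower variance (Hanna et al., 2017; Mukherjee et al., 2022).

Mukherjee, Hanna and Nowak (2024) formalized this task as minimizing mean squared error (MSE) under a cumulative constraint relative to a baseline. They asked which Markov decision processes (MDPs) are tractable, and gave the algorithm SaVeR for tabular trees with known transitions. With $S$ states and $A$ actions, their guarantee begins after order $(LSA^2)^2$ samples, and a full tree has $S\ge A^{L-1}$. Their regret is measured against an upper bound on the oracle's error. They left general MDPs open.

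In a large MDP the natural goal is to match the best safe policy in a given class $\Pi$. This appears to require exponential effort. Deciding which members of $\Pi$ are safe is an agnostic reinforcement learning problem, and such problems can take exponentially many episodes (Krishnamurthy et al., 2016; Jia et al., 2023). We therefore ask:

> *1) In which MDPs can a safe learner match the best safe policy in $\Pi$ using a number of episodes polynomial in $L$ and $\log|\Pi|$, and how close can it come in the others?*
>
> *2) When it can, what is the optimal regret?*

We answer both questions. The learner never needs to find out which candidates are safe. Where a candidate is far more likely than the target, following it removes little variance, so the excess probability can be handed over to the baseline. The truncated candidates can all be assessed from shared episodes. The only first-order loss is the constraint value that a candidate might have regained after the hand-over.

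Our contributions are the following. Related work is discussed in Appendix A.1.

**(1)** We identify the tractability threshold. A ratio $\Gamma$ to the safe oracle's MSE is attainable with polynomially many episodes if and only if $\Gamma\ge 1+G/\rho$ (Corollary 2).

**(2)** We prove a regret lower bound for the tractable case $G=0$. It holds for all safe algorithms and all estimators (Theorem 1).

**(3)** We give **H**and-**O**ver **V**arianc**e** **R**eduction (HOVeR), which attains the threshold and matches the lower bound up to universal constants (Theorem 2, Corollary 1). It needs no model of the transitions, variances or constraint values. A variant competes with the best safe importance sampler without any realizability assumption (Theorem 3).

## 2 Preliminaries

An episode has $L$ steps. The *node* $x_\ell$ is the whole history observed before the action $a_\ell$, and the root $x_1$ is fixed. Actions come from a countable set and nodes from any measurable space. The next node is drawn from an unknown kernel $P(\cdot\mid x_\ell,a_\ell)$.

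The leaf $x_{L+1}$ contains the return $R\in[0,1]$ and the constraint value $C\in[0,1]$. Larger $C$ is safer. After rescaling, every finite-horizon MDP with bounded rewards and constraint values unfolds into such a tree, whether or not it is fully observed.

We are given a target policy $\pi$ and wish to estimate $V^\pi=\mathbb E_\pi[R]$. Write
$$V(x)=\mathbb E_\pi[R\mid x],\qquad Q(x,a)=\mathbb E_\pi[R\mid x,a],\qquad \sigma_\ell^2=\operatorname{Var}\big(V(x_{\ell+1})\mid x_\ell,a_\ell\big).$$
The law of total variance gives $\mathbb E_\pi\sum_\ell\sigma_\ell^2\le1$.

We are also given a baseline $\pi_0$, its value $v_0=\mathbb E_{\pi_0}[C]>0$, and a risk parameter $\alpha\in(0,1]$. The *harm* of a policy $b$ is $H(b)=v_0-\mathbb E_b[C]$. The *slack* is $\rho=\alpha v_0$, and the *budget* over $K\ge3$ episodes is $B=\rho K$. The constraint of Mukherjee et al. (2024) on the behavior policies $b^1,\dots,b^K$ reads
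$$\sum_{j\le k}H(b^j)\le\rho k\qquad\text{for all }k\le K.\tag{1}$$
An algorithm is *$\delta$-safe* if (1) holds with probability at least $1-\delta$. Its MSE is $\mathcal L=\mathbb E(Y-V^\pi)^2$, where $Y$ is its estimate.

The learner has a finite class $\Pi$ of behavior policies, which we take to include $\pi$. It also has a finite class $\mathcal F$ of $[0,1]$-valued functions of $(x,a)$. Put
$$\mathcal E(f)=\mathbb E_\pi\sum_{\ell=1}^L\big(f(x_\ell,a_\ell)-Q(x_\ell,a_\ell)\big)^2,\qquad D=L\log(K|\Pi||\mathcal F|)+\log(1/\delta).$$

**Assumption 1.** Some $f\in\mathcal F$ has $\mathcal E(f)\le L/K$.

This concerns only the target's own action values, on the target's own trajectories. All our hard instances satisfy it.

## 3 Intractability and Lower Bounds

### 3.1 The Safe Oracle

On histories that $\pi$ can generate, define
$$W^b_\ell=\prod_{j\le\ell}\frac{b(a_j\mid x_j)}{\pi(a_j\mid x_j)},\qquad \mathcal V(b)=\mathbb E_\pi\sum_{\ell=1}^L\frac{\sigma_\ell^2}{W^b_\ell},\tag{2}$$
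with $0/0=0$. The quantity $\mathcal V(b)/K$ is the Cramér–Rao bound for $K$ episodes of $b$ in a tree MDP. The doubly robust estimator with the true $Q$ attains it (Jiang and Li, 2016). The *safe oracle* knows the instance and has MSE
$$\mathcal L^*=\min\{\mathcal V(b)/K:\ b\in\Pi,\ H(b)\le\rho\}.$$
The regret is $\mathcal L-\mathcal L^*$.

We say that $\Pi$ has *overlap* $\omega\in[0,\rho]$ if $W^b_\ell\ge\omega$ for all $b\in\Pi$ and all $\ell$. Every class has overlap $0$. Overlap $\rho$ means that each candidate covers the target as well as the naive safe design, which runs $\pi$ with probability $\rho$ and $\pi_0$ otherwise.

### 3.2 An Intractable MDP

Let $V_c^0(x)$ be the expectation of $C$ if the baseline takes over at $x$. Let $V_c^*(x)$ be the supremum of this expectation over all continuations.

**Definition 1 (Fallback gap).** $G=\sup_x\big[V^*_c(x)-V^0_c(x)\big]$.

Thus $G=0$ when handing over is always the safest choice. An example is a baseline that stops or abstains, in a problem where constraint value can only be lost.

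**Proposition 1.** *Let $\rho>0$, $G\ge0$, $\rho+G\le\frac12$, $\delta\le1/K$ and $K^2<2^{L-1}$. There is a family of instances with fallback gap $G$, $|\Pi|=2^{L-1}$ and $|\mathcal F|\le K+1$, with the following property. For every $\delta$-safe algorithm and every $\Gamma\ge0$, some instance has*
$$\mathcal L-\Gamma\mathcal L^*\ \ge\ \frac1{6K}\Big[\Big(1+\frac G\rho\Big)\frac{B}{B+3}-\Gamma\Big].$$

**Proof (Overview).** Each informative sample causes harm $\rho+G$. A secret sequence of actions refunds $G$ of it, and the learner cannot find the sequence. See Appendix B. ∎

### 3.3 A Lower Bound for Tractable MDPs

**Theorem 1 (Lower bound).** *There are universal constants $c_1,c_2>0$ such that the following holds. Let $L\ge2$, $N\ge c_1L^4$, $\rho\le\frac14$, $\delta\le1/K$ and $B\ge c_1L\log N$. There is a family of instances with $G=0$, $|\Pi|=N+1$, overlap $\rho$ and $|\mathcal F|\le(K+1)^2$, on some member of which any given $\delta$-safe algorithm has*
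$$\mathcal L-\mathcal L^*\ \ge\ c_2\min\Big\{\frac{(L\log N)^{1/3}}{(\rho K)^{4/3}},\ \frac{(L\log N)^{1/2}}{\rho^2K^{3/2}}\Big\}.\tag{3}$$

**Discussion.** The second term has the exponent reported by Mukherjee et al. (2024). The first takes over when $\rho\le(L\log N/K)^{1/4}$, and there only the total budget matters. In the hard family the state dynamics are known, and the identity of the best candidate affects only the constraint values. The loss therefore comes from safety.

**Proof (Overview).** Along a long corridor, each candidate marks a few random steps as harmful, and one candidate is right. A mark can be tested only by handing over at that very step. An episode tests one step, so it carries a $1/L$ share of the usual information. Until the learner has gathered order $\log N$ nats, it pays more than the oracle for each traversal. See Appendix C. ∎

## 4 An Agnostic Algorithm for Safe Policy Evaluation

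### 4.1 Flows

**Definition 2 (Flow).** A *flow* is a nonnegative function $W_\ell=W(x_\ell,a_\ell)$ on the histories that $\pi$ can generate, with $W_0=1$, such that
$$\nu_\ell:=W_{\ell-1}-\sum_a\pi(a\mid x_\ell)W(x_\ell,a)\ \ge0\qquad(1\le\ell\le L).$$
We put $\nu_{L+1}=W_L$.

To run a flow, play $a$ at $x_\ell$ with probability $\pi(a\mid x_\ell)W(x_\ell,a)/W_{\ell-1}$. With the remaining probability, hand over to $\pi_0$ for the rest of the episode. Let $T$ be the level of the hand-over, with $T=L+1$ if there is none.

The probability $m(W)=\mathbb P(T>1)=1-\nu_1$ is known to the learner. We write $H(W)$ for the harm of this policy, and define $\mathcal V(W)$ as in (2). Each $W^b$ is a flow, and so is each constant in $[0,1]$.

The *gross harm* of $b$ is the largest harm obtainable by handing over part of it:
$$H^+(b)=\sup\{H(W):\ W\text{ a flow},\ W\le W^b\}.$$
It lies in $[0,1]$, and Lemma E.2 shows that $H^+(b)\le H(b)+G$.

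### 4.2 The Algorithm

For a function $f$, write $\bar f(x)=\sum_a\pi(a\mid x)f(x,a)$, with $\bar f(x_{L+1})=R$. The residual at step $\ell$ is $d_\ell=\bar f(x_{\ell+1})-f(x_\ell,a_\ell)\in[-1,1]$.

**Algorithm 1 (HOVeR).** The inputs are $\varepsilon\in(0,1]$, $\delta$ and $\omega$. Let $n_0=\lfloor\varepsilon B/20\rfloor$. If $n_0<2D$, run the constant flow $\rho$ throughout and return the average of $R\mathbf 1\{T>1\}/\rho$. Otherwise set
$$\zeta=\frac{n_0}K,\qquad \eta=\zeta+\frac{\rho\omega}2,\qquad \kappa=\frac{\log(K/\delta)}{n_0},\qquad\gamma=\frac{\zeta\eta}{72L}.$$

1. Run $\pi_0$ for $\lceil3n_0/\rho\rceil$ episodes. Then run $\pi$ for $n_0$ episodes and fit $f$ as in Lemma A.2.

2. The *experts* are the pairs $i=(b,\theta)$, where $b\in\Pi$ and $\theta\in[\rho/2,1-\zeta]$ is a multiple of $1/K$. Let $p$ be uniform on the experts, and let $Z=\kappa^{-1}\log K$.

3. In each of the remaining $K_1$ *main* episodes, do the following.

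   **(a)** Set the price of harm to $\lambda=8\rho^{-2}/(1+e^{\kappa Z})$.

   **(b)** If $Z\le0$, let $W$ be the constant flow $\rho/2$. Otherwise define, at each history,
   $$U^i=\zeta+\min\Big\{\theta W^b,\frac1{\zeta\lambda}\Big\},\qquad W=\sum_ip_i\min\{U^i,5W\},\qquad W^i=\min\{U^i,5W\},\tag{4}$$
   where $W$ is the largest solution of the middle equation.

   **(c)** Run $W$ and record $Y_k=\bar f(x_1)+\sum_{\ell<T}d_\ell/W_\ell$.

   **(d)** If $Z>0$, let $\hat v_\ell=d_\ell^2/W_\ell$ and compute
   $$g^i=2\sum_{\ell<T}\frac{\hat v_\ell}{W_\ell}\cdot\frac{W^i_\ell-W_\ell}{W^i_\ell+W_\ell},\qquad \widehat H^i=\mathbf 1\{T>1\}\frac{\nu^i_T}{\nu_T}(1-C)-(1-v_0)\,m(W^i),$$
   where $\nu^i$ belongs to $W^i$. Update $p_i\propto p_i\exp\big(\gamma(g^i-\lambda\widehat H^i)\big)$.

   **(e)** Let $\widehat H=\mathbf 1\{T>1\}(v_0-C)$, and update $Z\leftarrow Z+\rho-\widehat H-\kappa\,m(W)$.

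4. Return the average $Y$ of the $Y_k$.

Equation (4) is scalar and is solved only at the nodes that are visited. It truncates every candidate against the mixture that the truncated candidates themselves form.

### 4.3 Guarantees

**Theorem 2.** *HOVeR is $\delta$-safe and unbiased on every instance. If Assumption 1 holds and $\Pi$ has overlap $\omega$, then for every $b\in\Pi$,*
$$\mathcal L\ \le\ (1+\varepsilon)\max\Big\{1,\frac{H^+(b)}\rho\Big\}\frac{\mathcal V(b)}K+\frac{c_3D}{\varepsilon(\varepsilon+\omega)B^2},\tag{5}$$
*where $c_3$ is a universal constant.*

**Discussion.** The bound involves no state count, action count, minimum variance or concentrability coefficient. Whatever the value of $G$, HOVeR matches every candidate with $H^+(b)\le\rho$.

It does so even where the safety of the candidates cannot be determined. In the example of Section 5 we have $G=0$, and yet finding the one harmless candidate takes exponentially many episodes.

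**Proof (Overview).** By (4), $W^i\le5W$. One episode therefore estimates the harm of every truncated candidate, with average second moment at most $6L\,m(W)$.

The gain $g^i$ is a bounded surrogate for the variance that expert $i$ would save. Because $1/W$ is strictly convex, this surrogate absorbs the truncation and the first-order effect of the error in $f$.

Exponential weights then control variance plus $\lambda$ times harm. The variable $Z$ is a lower confidence bound on the unspent budget, and a potential in $Z$ removes the price term. See Appendix D. ∎

**Corollary 1.** *Under the conditions of Theorem 2, suppose $B\ge D$. Take $\varepsilon=\min\{(D/B)^{1/3},(D/(\omega B))^{1/2}\}$. Then*
$$\mathcal L\ \le\ \Big(1+\frac G\rho\Big)\mathcal L^*+\frac{1+c_3}B\min\Big\{\Big(\frac DB\Big)^{1/3},\Big(\frac D{\omega B}\Big)^{1/2}\Big\}.$$

*Proof.* Apply (5) to the oracle's policy, using Lemma E.2, and also to $b=\pi$. The smaller of the two leading terms is at most $(1+\varepsilon)\min\{(1+G/\rho)\mathcal L^*,1/B\}$. The remainder is at most $c_3\varepsilon/B$. ∎

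Consider the setting of Theorem 1 with $N\ge K$ and $\delta=1/K$. Then $D=O(L\log N)$, so **the expression (3) is the minimax regret up to universal constants** for classes with overlap $\rho$. When $\rho\le(L\log N/K)^{1/4}$, it is also the minimax regret with no overlap condition.

Now fix $\rho$ and $G$. Call a ratio $\Gamma$ *attainable* if some $(1/K)$-safe algorithm has $\mathcal L\le\Gamma\mathcal L^*+\xi/K$ whenever $K$ exceeds a fixed polynomial in $L$, $\log|\Pi|$, $\log|\mathcal F|$ and $1/\xi$. This must hold on all instances with these parameters that satisfy Assumption 1.

**Corollary 2 (Tractability threshold).** *If $\rho+G\le\frac12$, then $\Gamma$ is attainable if and only if $\Gamma\ge1+G/\rho$.*

*Proof.* For sufficiency, Corollary 1 with $\omega=0$ needs only $K\ge cD/(\rho^4\xi^3)$, for $\xi\le1$ and a universal $c$. For necessity, apply Proposition 1 with $K=\lfloor2^{L/2-1}\rfloor$ and let $L\to\infty$. ∎

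Assumption 1 can be dropped if the benchmark is per-decision importance sampling, as in Hanna et al. (2017) and Chen et al. (2025). Suppose $R=\sum_\ell r_\ell$, where $r_\ell\ge0$ is observed at $x_{\ell+1}$. Define
$$v_\ell=\mathbb E_\pi\Big[r_\ell\Big(r_\ell+2\sum_{j>\ell}r_j\Big)\,\Big|\,x_\ell,a_\ell\Big]\quad(\ell\ge1),\qquad \mathcal S(b)=\mathbb E_\pi\sum_{\ell=1}^L\frac{v_\ell}{W_\ell^b}.$$
When it is finite, $\mathcal S(b)-(V^\pi)^2$ is the variance of that estimator under $b$.

**Theorem 3.** *A variant of HOVeR that uses no class $\mathcal F$ is $\delta$-safe and unbiased. If $\Pi$ has overlap $\omega$, then on every instance and for every $b\in\Pi$,*
$$\mathcal L\le\frac{(1+\varepsilon)\max\{1,H^+(b)/\rho\}\,\mathcal S(b)-(V^\pi)^2}K+\frac{c_3D}{\varepsilon(\varepsilon+\omega)B^2},$$
*where $D$ is computed with $|\mathcal F|=1$.*

The proof is in Appendix D.1.

**Remark (Infinite classes).** Suppose $\log b_\vartheta(a\mid x)$ is $\Lambda$-Lipschitz in $\vartheta\in[0,1]^d$ for the sup norm, with $\Lambda\ge1$. Rounding $\vartheta$ to a grid of spacing $1/(\Lambda KL)$ changes $W^b$ by a factor of at most $e^{1/K}$. The same then holds for $\mathcal V(b)$ and $H^+(b)$. Hence the bounds apply with $\log|\Pi|=O(d\log(\Lambda KL))$.

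## 5 Extension to DAG

All the upper bounds apply to an MDP whose paths merge, by unfolding it into a tree. In such an MDP a certainty-equivalence estimator can pool samples that reach a state by different routes, and so can beat (2). No learner can match this stronger oracle in general, even when $G=0$.

**Proposition 2.** *Let $\delta\le1/K$ and $K^2\le2^{L-1}$. There is a family of DAG MDPs with known deterministic transitions, $G=0$ and $|\Pi|=2^{L-1}$, together with a prior, such that:*

- *some harmless policy in $\Pi$, with the certainty-equivalence estimator, has average MSE $1/(6K)$;*
- *every $\delta$-safe algorithm has average MSE at least $1/(6(\alpha K+5))$.*

The ratio is about $1/\alpha$, which is what running the target in an $\alpha$ fraction of episodes achieves. The obstacle in DAGs is therefore statistical, in addition to the lack of a closed form noted by Mukherjee et al. (2022, 2024). The proof is in Appendix B.1.

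## 6 Conclusions

In arbitrary MDPs, safe data collection can match the best safe policy in a class at a cost that scales with $L\log|\Pi|$, provided the baseline is the safest fallback. Otherwise the worst-case loss with polynomially many episodes is exactly the factor $1+G/\rho$.

HOVeR enumerates $\Pi$ and $\mathcal F$, so these results are statistical, and an oracle-efficient version remains open. For classes with little overlap and $\rho>(D/K)^{1/4}$, our upper and lower regret bounds do not match. We have not optimized constants or run experiments.

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Booth, Hendricks (1984). Importance estimation in forward Monte Carlo calculations. *Nuclear Technology/Fusion.*
- Borsos, Krause, Levy (2018). Online variance reduction for stochastic optimization. arXiv:1802.04715.
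- Borsos, Curi, Levy, Krause (2019). Online variance reduction with mixtures. arXiv:1903.12416.
- Carpentier, Munos (2012). Minimax number of strata for online stratified sampling given noisy samples. *ALT.*
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games.*
- Chen, Liu, Zhang (2025). Efficient policy evaluation with safety constraint for reinforcement learning. arXiv:2410.05655.
- Hanna, Thomas, Stone, Niekum (2017). Data-efficient policy evaluation through behavior policy search. *ICML.*
- Hesterberg (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics.*
- Immorlica, Sankararaman, Schapire, Slivkins (2019). Adversarial bandits with knapsacks. *FOCS.*
- Jia, Li, Rakhlin, Sekhari, Srebro (2023). When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.
- Jiang, Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML.*
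- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML.*
- Krishnamurthy, Agarwal, Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS.*
- Mukherjee, Hanna, Nowak (2022). ReVar: Strengthening policy evaluation via reduced variance sampling. arXiv:2203.04510.
- Mukherjee, Hanna, Nowak (2024). SaVeR: Optimal data collection strategy for safe policy evaluation in tabular MDP. arXiv:2406.02165.
- Qiao, Lin, Wang, Yao (2026). Safe policy selection: When to stop and what it costs. arXiv:2612.32073.
- Sinha, Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS.*
- Wagener, Boots, Cheng (2021). Safe reinforcement learning using advantage-based intervention. *ICML.*
- Wan, Kveton, Song (2022). Safe exploration for efficient policy evaluation and comparison. *ICML.*
- Wu, Shariff, Lattimore, Szepesvári (2016). Conservative bandits. *ICML.*
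- Zhu, Kveton (2022). Safe optimal design with applications in off-policy learning. *AISTATS.*

## A Appendix

### A.1 Related Works

The closest work is Mukherjee et al. (2024), from which we take the problem and the idea of falling back when an estimated budget runs out. The cumulative constraint goes back to Wu et al. (2016). Zhu and Kveton (2022) and Wan et al. (2022) design safe logging policies for bandits.

Chen et al. (2025) use per-state constraints to derive a behavior policy that is feasible and no worse than on-policy sampling. Qiao et al. (2026) certify a safe policy from a library, at a cost linear in the size of the library.

Without a constraint, the exponent $4/3$ is known for stratified sampling (Carpentier and Munos, 2012), where it arises from small variances. Borsos et al. (2018, 2019) treat variance reduction as online learning and exploit the exp-concavity of the loss. Their bounds are polynomial in the number of points or proposals.

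Several ingredients of HOVeR are classical:

- The floor in (4) is a defensive mixture (Hesterberg, 1995).
- Confining weights to a range and terminating paths at random are the weight windows and Russian roulette of particle transport (Booth and Hendricks, 1984).
- The harm estimates follow EXP4 (Auer et al., 2002), with roll-outs as in Kakade and Langford (2002). Backup policies are used in safe learning by Wagener et al. (2021).
- Pricing a constraint by a potential follows Immorlica et al. (2019) and Sinha and Vaze (2024).

Propositions 1 and 2 use the standard combination lock. To our knowledge, the self-truncated mixture (4), the comparison through gross harm, and the construction for Theorem 1 are new.

### A.2 Previous Results and Probability Tools

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

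The *disadvantage* of an action is $A_c(x,a)=V_c^0(x)-\mathbb E[V_c^0(x')\mid x,a]$. Telescoping gives the performance difference identity
$$H(b)=\mathbb E_b\sum_\ell A_c(x_\ell,a_\ell).\tag{6}$$
The same identity holds from any node, so $A_c\ge0$ implies $G=0$. Since $H\le1$, a $\delta$-safe algorithm with $\delta\le1/K$ satisfies
$$\mathbb E\sum_{k\le K}H(b^k)\le B+1.\tag{7}$$

**Lemma A.1.** *Suppose $V^\pi=\sum_jw_j\mu_j$ with known $w_j$. Suppose $\mu_j$ affects the data only through Bernoulli$(\mu_j)$ returns, of which $N_j$ are observed. Give the $\mu_j$ independent uniform priors, independent of all other parameters. With $s_j=\mu_j(1-\mu_j)$, every algorithm satisfies*
$$\mathbb E(Y-V^\pi)^2\ge\mathbb E\sum_j\frac{w_j^2s_j}{N_j+2}.$$

*Proof.* The likelihood factorizes. Given the data, the $\mu_j$ are therefore independent Beta variables whose two parameters sum to $N_j+2$. Such a variable has variance $\mathbb E[s_j\mid\text{data}]/(N_j+2)$. The Bayes risk is the expected posterior variance. ∎

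Under this prior $\mathbb Es_j=1/6$.

**Lemma A.2.** *From $n_0$ episodes of $\pi$ one can compute a $[0,1]$-valued $f$ with*
$$\mathbb E\,\mathcal E(f)\le\min_{f'\in\mathcal F}\mathcal E(f')+2L\log|\mathcal F|/n_0.$$

*Proof.* We use the following fact (Cesa-Bianchi and Lugosi, 2006, Section 3.3). If $\exp(-c\cdot\text{loss})$ is concave in the forecast, the exponentially weighted average forecaster with rate $c$ has regret at most $\log|\mathcal F|/c$.

The loss $\sum_\ell(f(x_\ell,a_\ell)-R)^2$ has this property with $c=1/(2L)$. Its expectation is $\mathcal E(f)$ plus a constant. Let $f$ be the average of the $n_0$ forecasts, and use the convexity of $\mathcal E$. ∎

## B Intractable MDP

In the constructions below, an episode that ends early is padded with forced actions.

**Proof of Proposition 1.** At the root, action $0$ ends the episode with $R=0$ and $C=\frac12$. Action $1$ immediately reveals $R\sim\text{Bernoulli}(\mu)$ and is followed by $L-1$ binary actions. If these spell a hidden word $z\ne0\cdots0$, then $C=\frac12-\rho$. Otherwise $C=\frac12-\rho-G$.

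The baseline always plays $0$, so the fallback gap is $G$. The class $\Pi$ consists of the policies that play $1$ and then a fixed word. The target is the one with the zero word. Rounding $\mu$ to a multiple of $1/K$ gives $\mathcal F$.

The policy with word $z$ has harm $\rho$ and variance $s=\mu(1-\mu)$. Hence $\mathcal L^*\le s/K$.

Draw $z$ uniformly and fix $\mu$. Until $z$ is played, the data are the same as in a model with no special word. So $z$ is played with probability at most $K/(2^{L-1}-1)$, and the expected number of episodes that play it is at most $1$.

Let $N_1$ count the episodes with root action $1$. By (7), $(\rho+G)\mathbb EN_1-1\le B+1$. Since $\rho+G\le\frac12$, this gives $\mathbb EN_1+2\le(B+3)/(\rho+G)$.

Now draw $\mu$ uniformly. By Lemma A.1 and Jensen's inequality, the average of $\mathcal L$ is at least
$$\frac{\rho+G}{6(B+3)}=\frac1{6K}\Big(1+\frac G\rho\Big)\frac B{B+3}.$$
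The average of $\mathcal L^*$ is at most $1/(6K)$, and the claim follows. ∎

### B.1 Proof of Proposition 2

At levels $1,\dots,L-1$ the actions are $0,1,2$. Action $0$ ends the episode with $R=0$ and $C=\frac12$. All words in $\{1,2\}^{L-1}$ lead to one common state, whose only action pays $R\sim\text{Bernoulli}(\mu)$. The last letter pays $C=\frac12$ if the word equals a hidden $z$, and $C=0$ otherwise.

The baseline plays $0$, so $G=0$ and $B=\alpha K/2$. The class consists of all words, and the target is $1\cdots1$. Draw $z$ and $\mu$ uniformly.

The word $z$ is harmless and yields $K$ samples, for an average MSE of $1/(6K)$. As above, a learner plays $z$ at most once in expectation. By (7), its number $N_1$ of samples satisfies $\frac12(\mathbb EN_1-1)\le B+1$ for every $\mu$. Hence $\mathbb EN_1+2\le\alpha K+5$, and Lemma A.1 with Jensen's inequality finishes the proof. ∎

## C Tractable MDP and Lower Bounds

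**Proof of Theorem 1.**

**Step 1 (Parameters).** Put $M=10^4$, $q=M^{-2}$, $p=q/(L-1)$ and $D_0=L\log N$. Define
$$n=\min\{K/2,\ B^{4/3}D_0^{-1/3}\},\qquad\Delta=\sqrt{D_0/n},\qquad h_*=2q^2n\Delta,\qquad\phi=\sqrt{nh_*}/B.$$
Then $n\ge B$, $\phi\le\sqrt2q\le\frac12$ and $h_*\le2q^2B\le B/2$. For $c_1$ large enough we also have
$$\Delta\le\tfrac18,\qquad h_*\ge1,\qquad n\ge2M,\qquad N^{-1/4}\le\min\{p,q^2\}.$$
We will show that the average regret is at least $u:=h_*/B^2=2q^2\sqrt{nD_0}/B^2$. This gives (3).

**Step 2 (Instances).** The parameters are $z\in\{1,\dots,N\}$ and $\mu_1,\mu_2\in[0,1]$, drawn independently and uniformly. The root has three actions.

- Action $0$ ends the episode with $R=0$ and $C=\frac12$.
- Action $1$ ends it with $R\sim\text{Bernoulli}(\mu_1)$ and $C=0$.
- Action $2$ *enters* a corridor of $L-1$ steps.

At step $t$ of the corridor the learner sees a fresh random set $S_t\subseteq\{1,\dots,N\}$, which contains each index independently with probability $p$. The step is *marked* if $z\in S_t$. The learner may exit or continue. Exiting ends the episode with $R=0$ and a Bernoulli $C$ of mean
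$$\tfrac12-q^2\Delta-p\Delta t+\Delta\mathbf 1\{z\in S_t\}.$$
Continuing at every step *completes* the corridor. Then $R\sim\text{Bernoulli}(\mu_2)$, and $C$ is an independent Bernoulli variable of mean $\frac12-q^2\Delta-p\Delta(L-1)$.

The baseline plays $0$ at the root and exits inside the corridor. The disadvantage is $\frac12$ for action $1$, $q^2\Delta$ for entering, $\Delta$ for continuing at a marked step, and zero otherwise. Hence $G=0$.

The target plays action $1$ with probability $1-\phi$. Otherwise it enters and completes the corridor. Thus $V^\pi=(1-\phi)\mu_1+\phi\mu_2$. Rounding both means to multiples of $1/K$ gives $\mathcal F$.

**Step 3 (The oracle).** Let $\Pi=\{\pi,b_1,\dots,b_N\}$. At the root, $b_i$ plays action $1$ with probability $2(B-h_*)/K$, enters with probability $n/K$, and otherwise plays $0$. At the first step with $i\in S_t$ it continues with probability $q$. At all other steps it continues.

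Its weight is at least $\rho$ after action $1$, and at least $qn/(K\phi)=\rho/\sqrt{2\Delta}$ in the corridor. So $\Pi$ has overlap $\rho$.

A corridor has $q$ marked steps on average, so (6) gives $H(b_z)=(B-h_*)/K+2q^2n\Delta/K=\rho$. A mark occurs with probability at most $q$, so
$$\mathcal L^*\le\frac{\mathcal V(b_z)}K\le\frac{(1-\phi)^2s_1}{2(B-h_*)}+\frac{2\phi^2s_2}n.\tag{8}$$

**Step 4 (What the learner can know).** Fix $\mu_1,\mu_2$ and keep $z$ random. Let $N_e$ and $N_2$ count the entries and completions. Let $h$ be the expected total disadvantage from entering and continuing.

Let $\Lambda_k(i)$ be the likelihood ratio, after $k$ episodes, of the model $z=i$ against the model with no marked steps. Let $\bar\Lambda_k$ be its average over $i$. Call $i$ *light* in episode $k$ if
$$\Lambda_j(i)\le N^{1/4}\quad\text{and}\quad\bar\Lambda_j\ge N^{-1/4}\qquad\text{for all }j<k.$$
Let $\xi_k$ be the posterior of $z$ before episode $k$, restricted to the light indices. Its total mass $|\xi_k|$ is at most $1$. Each atom has mass $\Lambda_{k-1}(i)/(N\bar\Lambda_{k-1})\le N^{-1/2}$.

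We may suppose that all the sets of a corridor are drawn on entry. Given the past and an entry, the variables $\xi_k(S_t)$ are independent, with mean $p|\xi_k|$ and variance at most $pN^{-1/2}$. Therefore
$$\mathbb E\max_t\xi_k(S_t)\le p+N^{-1/4}\le2p,\qquad \mathbb E\Big|\sum_t\xi_k(S_t)-q|\xi_k|\Big|\le N^{-1/4}\le q^2.$$

The value $C$ is revealed only after the last decision of an episode. Given the past, the episode's sets and actions are therefore independent of $z$. We may thus replace $\mathbf 1\{z\text{ is light},\ z\in S_t\}$ by $\xi_k(S_t)$ inside expectations involving these sets and actions.

Let $N_2'$ count the completions made while $z$ is light. Summing over episodes gives
$$\mathbb E\,\#\{\text{exits at a marked step while $z$ is light}\}\le2p\,\mathbb EN_e,\tag{9}$$
$$\mathbb E\,\#\{\text{continuations at marked steps}\}\ge q\,\mathbb EN_2'-q^2\,\mathbb EN_e.$$
Each entry costs $q^2\Delta$, so
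$$h\ge q^2\Delta\,\mathbb EN_e\qquad\text{and}\qquad h\ge q\Delta\,\mathbb EN_2'.\tag{10}$$

**Step 5 (A dichotomy).** We claim that
$$h\ge Mh_*/64\qquad\text{or}\qquad\mathbb P(N_2\le n/M)\ge\tfrac12.\tag{11}$$
Suppose the first statement fails. By (10), $\mathbb EN_e\le Mn/32$ and $\mathbb EN_2'\le n/(32M)$.

Let $\tau\le K$ be the last episode in which $z$ is light. Given $z$, this is a stopping time. The ratio $\Lambda_k(z)$ changes only at a marked exit. There the mean increment of its logarithm is a Bernoulli divergence of at most $6\Delta^2$, since the reference mean lies in $[\frac14,\frac12]$. By (9),
$$\mathbb E\log\Lambda_\tau(z)\le12p\Delta^2\,\mathbb EN_e\le(\log N)/M.$$
The negative part of $\log\Lambda_\tau(z)$ has mean at most $\mathbb E[1/\Lambda_\tau(z)]\le1$. Markov's inequality gives
$$\mathbb P\big(\Lambda_\tau(z)>N^{1/4}\big)\le4/M+4/\log N.$$
The process $1/\bar\Lambda_k$ is a martingale under the mixture over $z$. By Ville's inequality, $\bar\Lambda_k$ ever falls below $N^{-1/4}$ with probability at most $N^{-1/4}$.

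As $N\ge M^{16}$, these bounds give $\mathbb P(\tau<K)\le\frac14$. On $\{\tau=K\}$ we have $N_2=N_2'$, and $\mathbb P(N_2'>n/M)\le\frac1{32}$. This proves (11).

**Step 6 (Combine everything).** Let $N_1$ count the plays of action $1$. By (6) and (7), $\mathbb EN_1+2\le2(B+2-h)$. Also, since $1\le h_*\le B/2$,
$$\frac1{B+2-h}-\frac1{B-h_*}\ge\frac{h-2-2h_*}{B^2}\ge\frac{h-4h_*}{B^2}.$$
Subtract (8) from the bound of Lemma A.1. Use Jensen's inequality for $N_1$, together with $\phi^2/n=u$, $\phi\le\frac12$ and $s_j\le\frac14$. The average regret is then at least the average over $\mu_1,\mu_2$ of
$$u\Big(\frac{s_1h}{8h_*}+s_2\,\mathbb E\frac n{N_2+2}-1\Big).$$
By (11) and $n\ge2M$, this is at least $u\big(M\min\{s_1,s_2\}/512-1\big)$. Finally, $\mathbb E\min\{s_1,s_2\}\ge4\,\mathbb E[s_1s_2]=\frac19$. So the average regret is at least $u(M/4608-1)\ge u$. ∎

## D Proof of the Agnostic MSE Bound

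**Proof of Theorem 2.** Suppose first that $n_0<2D$. The constant flow $\rho$ has harm at most $\rho$, and its estimate is unbiased with MSE at most $1/B$. Since $\varepsilon B\le60D$ in this case, (5) holds.

From now on $n_0\ge2D$. Put $\beta=n_0/B$. Then
$$\frac\varepsilon{40}\le\beta\le\frac\varepsilon{20},\qquad\zeta=\beta\rho\le\eta\le\rho,\qquad\kappa\le\tfrac12,\qquad K_1\ge(1-5\beta)K.$$
The index $k$ runs over the main episodes, and $\mathbb E_k$ conditions on everything before episode $k$. Write $\mathcal V_k$, $H_k$ and $m_k$ for the values of the flow played. By Lemma E.3, all the functions in (4) are flows. They are positive, so Lemma E.4 shows that $Y$ is unbiased.

**Step 1 (Safety).** The baseline episodes accumulate a budget of at least $3n_0$, and the target episodes spend at most $n_0$. So (1) holds during both. Let $\Sigma_k$ be the true unspent budget before main episode $k$. Then $\Sigma_1\ge2n_0$.

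We have $|\widehat H_k|\le1$, $\mathbb E_k\widehat H_k=H_k$ and $\mathbb E_k\widehat H_k^2\le m_k$. The inequality $e^x\le1+x+x^2$ for $x\le1$ shows that
$$\exp\Big(\kappa\sum_{j<k}(H_j-\widehat H_j-\kappa m_j)\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ and for all $k$,
$$\Sigma_k\ge\Sigma_1+Z_k-Z_1-\kappa^{-1}\log(1/\delta)\ge Z_k+n_0.$$
If $Z_k>0$, then $\Sigma_{k+1}\ge\Sigma_k-1\ge0$. If $Z_k\le0$, then $H_k\le\rho/2$ and $\Sigma_{k+1}\ge\Sigma_k$. By induction, (1) holds throughout.

**Step 2 (Bounds on the flows).** Since $\lambda\le8/\rho^2$, the ceiling satisfies $1/(\zeta\lambda)\ge\rho/(8\beta)\ge\rho$. With the overlap condition, this gives $U^i\ge\eta$. Hence $W\ge\eta$ when $Z_k>0$, and $W\ge\eta/2$ always.

In every episode, $m_k\le\min\{1,2/(\zeta\lambda_k)\}$. Thus $\lambda_km_k\zeta\le2$ and $\lambda_km_k\rho\omega/2\le4$. Adding these,
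$$\lambda_km_k\le6/\eta.\tag{12}$$

**Step 3 (Harm estimates).** In Steps 3–5, consider an episode with $Z_k>0$. We have $\nu=\sum_ip_i\nu^i$ with every $p_i>0$. Lemma E.1 gives
$$\mathbb E_k\widehat H^i=\mathbb E_{W^i}\big[\mathbf 1\{T>1\}(v_0-C)\big]=H(W^i).$$
The estimate $\widehat H^i$ is a difference of two nonnegative terms, and $\nu^i_\ell\le W^i_{\ell-1}\le5W_{\ell-1}$. Therefore
$$\mathbb E_k\sum_ip_i(\widehat H^i)^2\le\sum_{\ell=2}^{L+1}\mathbb E_\pi\sum_ip_i\frac{(\nu_\ell^i)^2}{\nu_\ell}+m_k\le5\sum_{\ell=1}^L\mathbb E_\pi W_\ell+m_k\le6Lm_k.\tag{13}$$

**Step 4 (Exponential weights).** Let $y^i_\ell=(W^i_\ell-W_\ell)/(W^i_\ell+W_\ell)$. Then
$$e^{y^i_\ell}\le\frac1{1-y^i_\ell}=\frac{W^i_\ell+W_\ell}{2W_\ell},\qquad\text{so}\qquad\sum_ip_ie^{y^i_\ell}\le1.$$
The quantity $2\gamma g^i$ is a combination of the $y^i_\ell$. Its coefficients are nonnegative, do not depend on $i$, and sum to at most $4\gamma L/\eta^2\le1$. Convexity of the exponential gives $\sum_ip_ie^{2\gamma g^i}\le1$.

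Next, $-2\gamma\lambda_k\widehat H^i\le10\gamma\lambda_km_k\le1$ by (12). The Cauchy–Schwarz inequality and $e^x\le1+x+x^2$ now give
$$\log\sum_ip_ie^{\gamma(g^i-\lambda_k\widehat H^i)}\le\tfrac12\log\sum_ip_ie^{-2\gamma\lambda_k\widehat H^i}\le-\gamma\lambda_k\sum_ip_i\widehat H^i+2\gamma^2\lambda_k^2\sum_ip_i(\widehat H^i)^2.$$
By linearity of $H$, (12), (13) and the choice of $\gamma$, the conditional mean of the right side is at most $-\gamma\lambda_k(H_k-\zeta)$.

There are at most $K|\Pi|$ experts. Telescoping $\log p_i$ shows that every fixed $i$ satisfies
$$\mathbb E\sum_{k:Z_k>0}\Big[\mathbb E_kg^i+\lambda_k\big(H_k-H(W^i)-\zeta\big)\Big]\le\frac{\log(K|\Pi|)}\gamma\le\frac{72D}{\zeta\eta}.\tag{14}$$
Here $g^i$ and $W^i$ are those of episode $k$.

**Step 5 (The comparator).** Fix $b\in\Pi$, and let $\Gamma=\max\{1,H^+(b)/\rho\}\le1/\rho$. Let $\theta$ be the largest multiple of $1/K$ not exceeding $(1-3\beta)/\Gamma$. Since $1/K\le\beta/\Gamma$,
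$$\rho/2\le(1-4\beta)/\Gamma\le\theta\le1-\zeta,\qquad\theta H^+(b)\le\rho-3\zeta.$$
So $i=(b,\theta)$ is an expert.

By Lemma E.3, $(W^i-\zeta)/\theta$ is a flow below $W^b$. Linearity of $H$ gives
$$H(W^i)\le\zeta+\theta H^+(b)\le\rho-2\zeta.$$
Also $1/U^i\le1/(\theta W^b)+\zeta\lambda_k$, so $\mathcal V(U^i)\le\mathcal V(b)/\theta+\zeta\lambda_k$.

Let $\tau_\ell^2=\mathbb E[d_\ell^2\mid x_\ell,a_\ell]$. By Lemmas E.1, E.5 and E.4, in that order,
$$\mathbb E_kg^i=\mathbb E_\pi\sum_\ell\frac{2y^i_\ell\tau_\ell^2}{W_\ell}\ge\mathcal V_k-\mathcal V(U^i)-\frac4\eta\,\mathbb E_\pi\sum_\ell(\sigma_\ell-\tau_\ell)^2\ge\mathcal V_k-\mathcal V(U^i)-\frac{16\,\mathcal E(f)}\eta.$$
Hence the bracket in (14) is at least
$$\mathcal V_k+\lambda_k(H_k-\rho)-\mathcal V(b)/\theta-16\,\mathcal E(f)/\eta.$$

In an episode with $Z_k\le0$ we have $\mathcal V_k\le2/\rho$, $H_k\le\rho/2$ and $\lambda_k\ge4/\rho^2$. There $\mathcal V_k+\lambda_k(H_k-\rho)\le0$. Summing over both kinds of episode,
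$$\mathbb E\sum_k\big[\mathcal V_k+\lambda_k(H_k-\rho)\big]\le\frac{K_1\mathcal V(b)}\theta+\frac{16K\,\mathbb E\,\mathcal E(f)}\eta+\frac{72D}{\zeta\eta}.\tag{15}$$

**Step 6 (Removing the price).** Let $\Phi_k=8\rho^{-2}\log(1+e^{-\kappa Z_k})\ge0$ and $t_k=\kappa(\widehat H_k-\rho+\kappa m_k)\le1$. Then
$$\Phi_{k+1}-\Phi_k=\frac8{\rho^2}\log\Big(1+\frac{e^{t_k}-1}{1+e^{\kappa Z_k}}\Big)\le\lambda_k(t_k+t_k^2).$$
We have $\mathbb E_kt_k^2\le3\kappa^2(2m_k+\rho^2)$. With (12), this gives
$$\mathbb E_k[\Phi_{k+1}-\Phi_k]\le\kappa\lambda_k(H_k-\rho)+\kappa^2\lambda_k(7m_k+3\rho^2)\le\kappa\lambda_k(H_k-\rho)+66\kappa^2/\eta.$$
Moreover, $\Phi_1/\kappa\le8\zeta/\rho^2\le8/(\zeta\eta)$ and $K\kappa\le D/\zeta$. Summing over $k$,
$$\mathbb E\sum_k\lambda_k(\rho-H_k)\le\frac{74D}{\zeta\eta}.\tag{16}$$

**Step 7 (Combine everything).** The errors $Y_k-V^\pi$ are martingale differences. By Lemma E.4 and Step 2, their conditional variances are at most $\mathcal V_k+2\mathcal E(f)/\eta$. Lemma A.2 and Assumption 1 give $\mathbb E\,\mathcal E(f)\le2D/(\zeta K)$. Adding (15) and (16),
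$$K_1^2\,\mathcal L\le\frac{K_1\mathcal V(b)}\theta+\frac{182D}{\zeta\eta}.$$
Finally,
$$\frac1{\theta K_1}\le\frac\Gamma{(1-9\beta)K}\le\frac{(1+\varepsilon)\Gamma}K,\qquad K_1\ge\tfrac34K,\qquad\zeta\eta K^2\ge\frac{\varepsilon(\varepsilon+\omega)B^2}{1600}.$$
This proves (5). ∎

### D.1 Proof of Theorem 3

The case $n_0<2D$ is unchanged, since $\mathcal S(b)\ge(V^\pi)^2$. Otherwise let $J_\ell=\mathbf 1\{T>\ell\}/W_\ell$. In Algorithm 1, omit the fit and use
$$Y_k=\sum_\ell J_\ell r_\ell,\qquad\hat v_\ell=r_\ell\Big(J_\ell r_\ell+2\sum_{j>\ell}J_jr_j\Big).$$
Lemma E.1 gives $\mathbb E_kY_k=V^\pi$. It also gives $\mathbb E_k[\hat v_\ell\varphi]=\mathbb E_\pi[v_\ell\varphi]$ for every bounded $\varphi(x_\ell,a_\ell)$. Since $Y_k^2=\sum_{\ell<T}\hat v_\ell/W_\ell$, the conditional variance of $Y_k$ is $\mathcal S(W)-(V^\pi)^2$.

Steps 1–3 and 6 do not involve $\hat v$. Step 4 needs only $\sum_\ell\hat v_\ell\le L/\eta$, and here $\sum_\ell\hat v_\ell\le R^2/\eta$. Step 5 holds with $\sigma_\ell^2=\tau_\ell^2=v_\ell$ and no error term, because $\mathbb E_\pi\sum_{\ell\ge1}v_\ell=\mathbb E_\pi R^2\le1$.

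Step 7 then gives (5) with $\mathcal S$ in place of $\mathcal V$, reduced by $(V^\pi)^2/K_1\ge(V^\pi)^2/K$. ∎

## E Support Lemmas

**Lemma E.1.** *For every flow $W$ and every bounded or nonnegative $\varphi$,*
$$\mathbb E_W[\mathbf 1\{T>\ell\}\varphi(x_{\ell+1})]=\mathbb E_\pi[W_\ell\,\varphi(x_{\ell+1})],\qquad\mathbb E_W[\mathbf 1\{T=\ell\}\varphi(x_\ell)]=\mathbb E_\pi[\nu_\ell\,\varphi(x_\ell)].$$
*Moreover, $H(W)=\mathbb E_\pi\sum_\ell W_\ell A_c(x_\ell,a_\ell)$, which is linear in $W$.*

*Proof.* Along a path with no hand-over, the factors $W_j/W_{j-1}$ telescope. This gives the first two identities. For the last, apply (6), and note that the steps taken by the baseline have conditional mean disadvantage zero. ∎

**Lemma E.2.** *For every policy $b$, $H^+(b)\le H(b)+G$.*

*Proof.* Let $W\le W^b$ be a flow. Along a trajectory of $b$, put $\chi_\ell=W_\ell/W^b_\ell$ while the trajectory is in the support of $\pi$, and $\chi_\ell=0$ afterwards. Then $\chi_0=1$ and $\chi_\ell\in[0,1]$. The flow inequality gives $\mathbb E_b[\chi_\ell\mid x_\ell]\le\chi_{\ell-1}$. By Lemma E.1, $H(W)=\mathbb E_b\sum_\ell\chi_\ell A_c(x_\ell,a_\ell)$.

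Let $G_\ell=V_c^*(x_\ell)-V_c^0(x_\ell)\in[0,G]$, so that $G_{L+1}=0$. The Bellman inequality for $V_c^*$ gives $A_c(x_\ell,a_\ell)\ge\mathbb E[G_{\ell+1}\mid x_\ell,a_\ell]-G_\ell$. Summing by parts,
$$H(b)-H(W)\ge\mathbb E_b\sum_\ell(1-\chi_\ell)(G_{\ell+1}-G_\ell)=\mathbb E_b\sum_\ell G_\ell(\chi_\ell-\chi_{\ell-1}).$$
Conditioning each term on $x_\ell$ bounds this below by $-G\,\mathbb E_b[\chi_0-\chi_L]\ge-G$. ∎

**Lemma E.3.** *In (4), the functions $U^i$, $W$ and $W^i$ are flows, with $W=\sum_ip_iW^i$ and $\min_iU^i\le W\le\max_iU^i$. For $i=(b,\theta)$, the function $(W^i-\zeta)/\theta$ is a flow below $W^b$.*

*Proof.* For a positive vector $u$, let
$$\Psi(u)=\max\Big\{w\ge0:\ w\le\sum_ip_i\min\{u_i,5w\}\Big\}.$$
By continuity, equality holds at the maximum, so $W=\Psi((U^i)_i)$. The value $w=\min_iu_i$ is feasible, and no $w>\max_iu_i$ is feasible. The feasible pairs $(u,w)$ form a convex set, so $\Psi$ is concave. It is also nondecreasing.

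By Jensen's inequality, a concave nondecreasing function of flows satisfies the flow inequality at levels $\ell\ge2$. This covers all four functions in the statement.

At the root we need only that the total mass is at most $1$. This holds for $U^i$ because $\zeta+\theta\le1$. It follows for $W^i\le U^i$, and for their mixture $W$. Finally, $0\le(W^i-\zeta)/\theta\le W^b$. ∎

**Lemma E.4.** *Let $W\ge w>0$ be a flow. The estimate $Y'=\bar f(x_1)+\sum_{\ell<T}d_\ell/W_\ell$ has mean $V^\pi$ and variance at most $\mathcal V(W)+\mathcal E(f)/w$. With $\tau_\ell^2=\mathbb E[d_\ell^2\mid x_\ell,a_\ell]$, we also have $\mathbb E_\pi\sum_\ell(\sigma_\ell-\tau_\ell)^2\le4\mathcal E(f)$.*

*Proof.* Put $e_\ell=(f-Q)(x_\ell,a_\ell)$, $\bar e_\ell=(\bar f-V)(x_\ell)$ and $d_\ell^*=V(x_{\ell+1})-Q(x_\ell,a_\ell)$. Then $d_\ell=d_\ell^*+\bar e_{\ell+1}-e_\ell$ and $\bar e_{L+1}=0$. With $J_\ell=\mathbf 1\{T>\ell\}/W_\ell$,
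$$Y'-V^\pi=\sum_\ell J_\ell d_\ell^*+\sum_\ell(J_{\ell-1}\bar e_\ell-J_\ell e_\ell).$$
These $2L$ terms are martingale differences, for the filtration that reveals decisions and transitions alternately. By Lemma E.1, their variances are $\mathbb E_\pi[\sigma_\ell^2/W_\ell]$ and at most $\mathbb E_\pi[e_\ell^2/W_\ell]$, respectively. This proves the first claim.

The numbers $\sigma_\ell$ and $\tau_\ell$ are the conditional $L^2$ norms of $d_\ell^*$ and $d_\ell$. The triangle inequality gives
$$\mathbb E_\pi(\sigma_\ell-\tau_\ell)^2\le2\,\mathbb E_\pi\bar e_{\ell+1}^2+2\,\mathbb E_\pi e_\ell^2.$$
Since $\mathbb E_\pi\bar e_\ell^2\le\mathbb E_\pi e_\ell^2$, summing over $\ell$ proves the second claim. ∎

**Lemma E.5.** *Let $U,W>0$, $W'=\min\{U,5W\}$ and $y=(W'-W)/(W'+W)$. For all $\sigma,\tau\ge0$,*
$$\sigma^2(1-W/U)\le2y\tau^2+4(\sigma-\tau)^2.$$

*Proof.* If $U>5W$, then $y=\frac23$, and Young's inequality gives $\sigma^2\le\frac43\tau^2+4(\sigma-\tau)^2$. Otherwise $1-W/U=2y/(1+y)$, and
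$$\frac y{1+y}\sigma^2-y\tau^2-(\sigma-\tau)^2=-\frac{(\sigma-(1+y)\tau)^2}{1+y}\le0.\qquad∎$$
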